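\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{proposition}{Proposition:}[section]
\newtheorem{theorem}[proposition]{Theorem:}
\newtheorem{lemma}[proposition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[proposition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmh}{\mathrm{h}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
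\newcommand{\WC}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Hyperbolicity Criterion for Invariant Control Systems on Flag Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a right-invariant control system on a connected non-compact semisimple Lie group with finite center, whose control range is a compact convex neighborhood of the origin. Da Silva and Kawan determined which of the induced chain control sets on the flag manifolds are uniformly hyperbolic. We give a short proof of their theorem, including the splitting into stable, center and unstable subbundles. Starting, as they do, from the known description of the chain recurrent components, we derive all hyperbolic estimates from one elementary contraction estimate in the Lie algebra. We also extend the criterion to continuous cocycles in such a group over any chain transitive flow on a compact metric space.
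\end{abstract}

\section{Introduction}

Let $G$ be a connected non-compact semisimple Lie group with finite center. A control-affine system on $G$ with right-invariant vector fields descends to every flag manifold $\F_{\Theta}$ of $G$, where $\Theta$ is a set of simple roots. We always assume that the control range is a compact convex neighborhood of the origin. The chain control sets on $\F_{\Theta}$ then correspond to the chain recurrent components of the control flow $\phi$ (cf.~Colonius and Kliemann \cite{CKl}), which are known from the work of Braga Barros and San Martin \cite{BSM} and San Martin and Seco \cite{SMS}. They are labeled by Weyl group elements $w$, and their shape is governed by a second set $\Theta(\phi)$ of simple roots, the \emph{flag type} of $\phi$. Over each component, Da Silva and Kawan \cite{DK1} constructed a continuous invariant splitting
\begin{equation*}
  T_x\F_{\Theta} = \EC^-(u,x) \oplus \EC^0(u,x) \oplus \EC^+(u,x)
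\end{equation*}
whose first summand is uniformly contracted and whose last is uniformly expanded. Their main theorem \cite[Thm.~5.5]{DK1} says that uniform hyperbolicity of the chain control set is equivalent to $\EC^0=0$, and also to $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$ (see \cite{DK2} for the subsequent study of growth rates on $\EC^0$). The only proof we know of is the original one. It reduces the structural group twice and introduces a vector-valued cocycle through an Iwasawa decomposition. It then bounds this cocycle by means of a linearization theorem, and recovers estimates for the derivative from the Iwasawa factors, separately for each direction of time.

In this paper we prove the same results without these constructions. A point $x\in\F_{\Theta}$ is a subalgebra of the Lie algebra $\fg$, and $T_x\F_{\Theta}=\fg/x$. Thus, for all $\Theta$ and $w$, the linearized flow is a quotient of one linear flow with fiber $\fg$. This flow commutes with three projections, which are polynomials in a single operator $\ad(\rmh(u))$. Over a chain recurrent component we have $\rmh(u)\in x$, so the projections pass to $\fg/x$ and give the splitting. The range of the first projection is contracted because the flow has an attractor, and the range of the last is expanded because the Killing form makes it dual to the first. Apart from textbook facts, we quote only the topological description of the components (Theorem \ref{thm_morse}). It is needed to state the result, and it is also the starting point of \cite{DK1}.

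Several ingredients come from earlier work. The three subbundles appear in Patr\~ao, San Martin and Seco \cite{PSS}. Transferring estimates from $\fg$ by the quotient metric is the method of Patr\~ao and Seco \cite{PSe}, who treat autonomous flows by the Jordan decomposition; this metric is also used in \cite{DK2}. The map $\Psi$ in Proposition \ref{prop_estimate} is that of \cite[Prop.~5.5]{SMS}, although we do not need to know that it is a homeomorphism onto an open set. The passage from attraction to exponential decay for linear flows is classical (cf.~\cite[Lem.~5.2.7]{CKl}). That expansion on one bundle forces contraction on the opposite one is familiar from Anosov representations (cf.~Guichard and Wienhard \cite[Prop.~3.16]{GWi}). Finally, the count of roots and the idea of testing hyperbolicity on a constant control are taken from \cite{DK1}.

Sections \ref{sec_control} and \ref{sec_lie} contain the definitions and two elementary lemmas. The estimate in $\fg$ is proved in Section \ref{sec_flows}, and the splitting and the criterion in Section \ref{sec_main}. That section ends with a supplement, not needed for the main theorem, in which the shift on the control functions is replaced by any chain transitive flow on a compact metric space.

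Concerning notation, $\cl$ and $\inner$ denote closure and interior, and $(\rmd f)_x$ is the derivative of $f$ at $x$. For $g\in G$ and $Y\in\fg$ we abbreviate $\Ad(g)Y$ to $gY$, and likewise for subspaces of $\fg$. Numbered statements of \cite{DK1} refer to the arXiv version.

\section{Flows and Control Systems}\label{sec_control}

Our reference for the notions in this section is \cite{CKl}.

\subsection{Chains and Attractors}

Let $\phi$ be a continuous flow on a compact metric space. An \emph{$(\varepsilon,T)$-chain} from $x_0$ to $x_n$, $n\geq1$, consists of points $x_0,\ldots,x_n$ and times $t_i\geq T$ with $d(\phi_{t_i}(x_i),x_{i+1})<\varepsilon$ for $0\leq i<n$. A set is \emph{chain transitive} if any two of its points are joined by such chains for all $\varepsilon,T>0$. The maximal sets of this kind are the \emph{chain recurrent components}. An \emph{attractor} is a compact invariant set $\AC$ with a neighborhood $N$ such that $\AC=\bigcap_{T>0}\cl\bigcup_{t\geq T}\phi_t(N)$. Since this is a decreasing intersection of closed sets, every compact set $S$ disjoint from $\AC$ satisfies
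\begin{equation}\label{eq_attractor}
  \phi_T(N)\cap S=\emptyset \quad\mbox{for some } T>0.
\end{equation}

\subsection{Hyperbolic Chain Control Sets}

Consider a system
\begin{equation}\label{eq_system}
  \dot{x}(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC,
\end{equation}
with smooth vector fields on a manifold $M$ and with solutions $t\mapsto\varphi_{t,u}(x)$ defined on all of $\R$. Here $\UC\subset L^{\infty}(\R,\R^m)$ consists of the functions with values in a compact convex set $U$, and $0\in\inner U$. In the weak$^*$-topology, $\UC$ is compact and metrizable, the shift $\theta_tu=u(\cdot+t)$ is chain transitive, and the \emph{control flow} $\phi_t(u,x)=(\theta_tu,\varphi_{t,u}(x))$ is continuous.

The \emph{lift} of $E\subset M$ is the set of all $(u,x)$ with $\varphi_{t,u}(x)\in E$ for every $t\in\R$. A \emph{chain control set} is a maximal set $E$ which is the projection of its lift and in which any two points are joined, for all $\varepsilon,T>0$, by an $(\varepsilon,T)$-chain of trajectories of \eqref{eq_system}, each with its own control. We use this notion only through the following standard fact \cite[Thm.~4.1.4]{CKl}.

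\begin{proposition}\label{prop_lift}
For compact $M$, projection to $M$ and lifting are mutually inverse bijections between the chain recurrent components of $\phi$ and the chain control sets.
\end{proposition}

Let $M$ be compact and Riemannian. A chain control set is \emph{uniformly hyperbolic} if over its lift there are a continuous splitting $T_xM=E^-_{u,x}\oplus E^+_{u,x}$ and constants $c,\mu>0$ such that
\begin{enumerate}
\item[(H1)] $(\rmd\varphi_{t,u})_xE^{\pm}_{u,x}=E^{\pm}_{\phi_t(u,x)}$ for $t\in\R$;
\item[(H2)] $\|(\rmd\varphi_{t,u})_xv^-\|\leq c^{-1}\rme^{-\mu t}\|v^-\|$ and $\|(\rmd\varphi_{t,u})_xv^+\|\geq c\,\rme^{\mu t}\|v^+\|$ for $t\geq0$ and $v^{\pm}\in E^{\pm}_{u,x}$.
\end{enumerate}
By compactness, the choice of the metric is irrelevant.

\begin{lemma}\label{lem_unbounded}
Under (H1) and (H2), if $(u,x)$ is in the lift and $0\neq v\in T_xM$, then $\|(\rmd\varphi_{t,u})_xv\|\rightarrow\infty$ as $t\rightarrow+\infty$ or as $t\rightarrow-\infty$.
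\end{lemma}

\begin{proof}
Write $v=v^-+v^+$. If $v^+\neq0$, the first alternative follows from (H2). Otherwise, (H1) and (H2) give $\|v\|\leq c^{-1}\rme^{-\mu t}\|(\rmd\varphi_{-t,u})_xv\|$ for $t\geq0$.
\end{proof}

\section{Semisimple Lie Algebras and Flag Manifolds}\label{sec_lie}

The structure theory recalled here can be found in Knapp \cite{Kna}.

\subsection{Flag Manifolds}

Let $G$ be as in the introduction, $C$ the Killing form of $\fg$ and $\zeta$ a Cartan involution. The Euclidean norm $|Y|=(-C(Y,\zeta Y))^{1/2}$ is preserved by $\zeta$, so
\begin{equation}\label{eq_dualnorm}
  |Y|=\max_{|Z|\leq1}|C(Y,Z)|.
\end{equation}
Fix a maximal abelian subspace $\fa$ of the $(-1)$-eigenspace of $\zeta$ and a Weyl chamber $\fa^+\subset\fa$. These determine the roots $\Pi=\Pi^+\cup\Pi^-$, the simple roots $\Sigma$ and the decomposition $\fg=\fg_0\oplus\bigoplus_{\alpha\in\Pi}\fg_{\alpha}$, where $\fg_0$ is the centralizer of $\fa$. Each element $w$ of the Weyl group $\WC$ acts on $\fg$ through a representative in $G$, with $w\fg_0=\fg_0$ and $w\fg_{\alpha}=\fg_{w\alpha}$.

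For $\Theta\subset\Sigma$, let $\langle\Theta\rangle$ be the set of roots in the span of $\Theta$. The \emph{flag manifold} $\F_{\Theta}$ is the $G$-orbit, in the Grassmannian of $\fg$, of the parabolic subalgebra
\begin{equation*}
  \fp_{\Theta}=\fg_0\oplus\bigoplus_{\alpha\in\Pi^+\cup\langle\Theta\rangle}\fg_{\alpha}.
\end{equation*}
It is compact, and each $x\in\F_{\Theta}$ is a subalgebra equal to its own normalizer in $\fg$. Hence the map $Y\mapsto Y(x):=\frac{\rmd}{\rmd s}\big|_{s=0}\rme^{sY}x$ identifies $\fg/x$ with $T_x\F_{\Theta}$, and
\begin{equation}\label{eq_derivative}
  (\rmd g)_xY(x)=(gY)(gx),\quad g\in G.
\end{equation}
We give $\F_{\Theta}$ the Riemannian metric defined by the quotient norms
\begin{equation*}
  \|v\|=\min\{|Y|\ :\ Y(x)=v\},\quad v\in T_x\F_{\Theta}.
\end{equation*}
The minimum is attained at the representative $Y_v\in x^{\perp}$ of $v$, which depends continuously on $v\in T\F_{\Theta}$.

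\subsection{Spectral Projections}

If $H\in\fg$ is conjugate to an element of $\fa$, then $\ad(H)$ is diagonalizable over $\R$. Grouping its eigenspaces by the sign of the eigenvalue, we obtain
\begin{equation*}
  \fg=\fn^-_H\oplus\fn^0_H\oplus\fn^+_H,
\end{equation*}
with corresponding projections $P^-_H,P^0_H,P^+_H$. Here $\fn^0_H$ is the centralizer of $H$, and $\ad(Y)$ is nilpotent for $Y\in\fn^{\pm}_H$. For $H\in\cl\fa^+$ put $\Theta(H)=\{\alpha\in\Sigma:\alpha(H)=0\}$. The coefficients of a root in the basis $\Sigma$ have a common sign, so
\begin{equation}\label{eq_type}
  \langle\Theta(H)\rangle=\{\alpha\in\Pi\ :\ \alpha(H)=0\},\qquad \fp_{\Theta(H)}=\ker P^-_H.
\end{equation}

\begin{lemma}\label{lem_projections}
Let $H$ range over the adjoint orbit of an element of $\fa$, and let $i\in\{-,0,+\}$. Then:
\begin{enumerate}
\item[(i)] $P^i_H$ is continuous in $H$, and $gP^i_H=P^i_{gH}\,g$ for $g\in G$.
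\item[(ii)] $P^i_H$ maps every subalgebra containing $H$ into itself.
\item[(iii)] $C(P^+_HY,Z)=C(Y,P^-_HZ)$ for $Y,Z\in\fg$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectrum of $\ad(H)$ is constant on the orbit. By interpolation, $P^i_H$ is therefore a polynomial in $\ad(H)$ with coefficients independent of $H$. This gives (i) and (ii). Since $\ad(H)$ is skew-symmetric for $C$, two eigenspaces are $C$-orthogonal unless their eigenvalues add up to zero. So both sides of (iii) equal $C(P^+_HY,P^-_HZ)$.
\end{proof}

\section{Cocycles on Flag Bundles}\label{sec_flows}

In this section, $\theta$ may be any chain transitive continuous flow on a compact metric space $\UC$. Let $\psi:\R\times\UC\rightarrow G$ be a continuous cocycle, that is, $\psi_{t+s,u}=\psi_{t,\theta_su}\psi_{s,u}$. It defines a flow on each bundle $\UC\times\F_{\Theta}$ by
\begin{equation*}
  \phi_t(u,x)=(\theta_tu,\varphi_{t,u}(x)),\qquad \varphi_{t,u}(x)=\psi_{t,u}x.
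\end{equation*}

\subsection{Chain Recurrent Components}

The following theorem defines the flag type and the labels of the components (cf.~\cite[Thm.~9.11]{BSM}, \cite[Thm.~5.2]{SMS}; see also \cite[Thm.~4.1]{PSS}).

\begin{theorem}\label{thm_morse}
There are $H_{\phi}\in\cl\fa^+$ and a continuous map $\rmh:\UC\rightarrow\Ad(G)H_{\phi}$ with $\rmh(\theta_tu)=\psi_{t,u}\rmh(u)$ such that, for every $\Theta\subset\Sigma$, the chain recurrent components in $\UC\times\F_{\Theta}$ are the (not necessarily distinct) sets
\begin{equation}\label{eq_morse}
  \MC_{\Theta}(w)=\left\{(u,gw\fp_{\Theta})\ :\ u\in\UC,\ g\in G,\ gH_{\phi}=\rmh(u)\right\},\quad w\in\WC.
\end{equation}
The component $\MC_{\Theta}(1)$ is an attractor.
\end{theorem}

The references state this for principal bundles. For the bundle $\UC\times G$, their equivariant map is $h_{\phi}(u,g)=g^{-1}\rmh(u)$, and the fiber of \eqref{eq_morse} over $u$ is the set they denote by $\operatorname{fix}_{\Theta}(\rmh(u),w)$. The \emph{flag type} is $\Theta(\phi):=\Theta(H_{\phi})$.

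\subsection{An Estimate in the Lie Algebra}

We write $P^i_u$ and $\fn^i_u$ for $P^i_{\rmh(u)}$ and $\fn^i_{\rmh(u)}$. By Lemma \ref{lem_projections}(i), the projections $P^i_u$ are continuous in $u$, and
\begin{equation}\label{eq_commute}
  \psi_{t,u}P^i_u=P^i_{\theta_tu}\psi_{t,u}.
\end{equation}

\begin{proposition}\label{prop_estimate}
There are $c,\mu>0$ such that for all $u\in\UC$ and $t\geq0$ the operator norms on $\fg$ satisfy
\begin{equation*}
  \|\psi_{t,u}P^-_u\|\leq c^{-1}\rme^{-\mu t},\qquad \|\psi_{-t,u}P^+_u\|\leq c^{-1}\rme^{-\mu t}.
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{eq_type} and \eqref{eq_morse}, the attractor $\AC=\MC_{\Theta(\phi)}(1)$ is the graph of the continuous map $u\mapsto\fp_u:=\ker P^-_u$. On the closed set $\VC=\{(u,Y)\in\UC\times\fg:Y\in\fn^-_u\}$ define the continuous map $\Psi(u,Y)=(u,\rme^Y\fp_u)$. By \eqref{eq_commute},
\begin{equation}\label{eq_intertwine}
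  \phi_t(\Psi(u,Y))=\Psi(\theta_tu,\psi_{t,u}Y).
\end{equation}
Moreover, $\Psi(u,Y)\in\AC$ if and only if $Y=0$. Indeed, the nilpotent operator $\ad(Y)$ is a polynomial in $\rme^{\ad(Y)}$, by the logarithmic series. So if $\rme^Y\fp_u=\fp_u$, then $Y$ normalizes $\fp_u$, and $Y\in\fp_u\cap\fn^-_u=0$.

Let $N$ be a neighborhood of $\AC$ as in \eqref{eq_attractor}. Since $\UC$ is compact, there is $\delta>0$ such that $\Psi(u,Y)\in N$ whenever $|Y|\leq2\delta$. The compact set $S=\Psi(\{(u,Y)\in\VC:|Y|=\delta\})$ misses $\AC$, so $\phi_T(N)\cap S=\emptyset$ for some $T>0$. By \eqref{eq_intertwine}, the image under $\psi_{T,u}$ of the closed $2\delta$-ball of $\fn^-_u$ contains no vector of norm $\delta$. This image is connected and contains $0$, so it lies in the $\delta$-ball. Hence
\begin{equation*}
  |\psi_{T,u}Y|\leq\tfrac12|Y| \quad\mbox{for all } (u,Y)\in\VC.
\end{equation*}
Let $L$ bound $\|\psi_{r,u}P^-_u\|$ for $(r,u)\in[0,T]\times\UC$. Iterating, we get $\|\psi_{nT+r,u}P^-_u\|\leq2^{-n}L$ for all integers $n\geq0$. This is the first estimate, with $\mu=(\log2)/T$.

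For the second, put $u'=\theta_{-t}u$, so that $\psi_{-t,u}^{-1}=\psi_{t,u'}$. The $G$-invariance of $C$, Lemma \ref{lem_projections}(iii) and \eqref{eq_commute} give
\begin{equation*}
  C(\psi_{-t,u}P^+_uY,Z)=C(Y,P^-_u\psi_{t,u'}Z)=C(Y,\psi_{t,u'}P^-_{u'}Z),\quad Y,Z\in\fg.
\end{equation*}
By \eqref{eq_dualnorm}, it follows that $\|\psi_{-t,u}P^+_u\|=\|\psi_{t,u'}P^-_{u'}\|$.
\end{proof}

\section{Invariant Control Systems and the Hyperbolicity Criterion}\label{sec_main}

Now let \eqref{eq_system} be a system on $G$ with right-invariant vector fields, and let $\psi_{t,u}$ be its solution starting at the identity. This is a continuous cocycle over the shift, and the induced system on $\F_{\Theta}$ has the solutions $\varphi_{t,u}(x)=\psi_{t,u}x$. Thus Section \ref{sec_flows} applies. By Proposition \ref{prop_lift}, the chain control sets are the projections $E_{\Theta,w}$ of the sets $\MC_{\Theta}(w)$ to $\F_{\Theta}$, and $\MC_{\Theta}(w)$ is the lift of $E_{\Theta,w}$.

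Fix $\Theta\subset\Sigma$ and $w\in\WC$. For $(u,x)\in\MC_{\Theta}(w)$ put
\begin{equation*}
  \EC^i(u,x):=\{Y(x)\ :\ Y\in\fn^i_u\},\quad i\in\{-,0,+\}.
\end{equation*}
These are the spaces called $\mathcal{S}_{\Theta,w}$, $\mathcal{C}_{\Theta,w}$ and $\UC_{\Theta,w}$ in \cite{DK1}.

\begin{proposition}\label{prop_splitting}
Over $\MC_{\Theta}(w)$, there is a continuous invariant splitting
\begin{equation*}
  T_x\F_{\Theta}=\EC^-(u,x)\oplus\EC^0(u,x)\oplus\EC^+(u,x),
\end{equation*}
and $\EC^-,\EC^+$ satisfy the estimates (H2). The dimension of $\EC^i(u,x)$ is constant: it is the sum of $\dim\fg_{\alpha}$ over those $\alpha\in w(\Pi^-\backslash\langle\Theta\rangle)$ for which $\alpha(H_{\phi})$ has sign $i$.
\end{proposition}

\begin{proof}
By \eqref{eq_morse}, $x=gw\fp_{\Theta}$ and $\rmh(u)=gH_{\phi}$ for some $g\in G$. Since $H_{\phi}\in\fg_0\subset w\fp_{\Theta}$, we have $\rmh(u)\in x$. By Lemma \ref{lem_projections}(ii), the $P^i_u$ descend to complementary projections
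\begin{equation*}
  v\mapsto(P^i_uY_v)(x)
\end{equation*}
of $\fg/x=T_x\F_{\Theta}$. They are continuous in $(u,v)$ and have the ranges $\EC^i(u,x)$, which are invariant by \eqref{eq_derivative} and \eqref{eq_commute}. The dimensions can be read off from
\begin{equation}\label{eq_complement}
  \fg=x\oplus\bigoplus_{\alpha\in w(\Pi^-\backslash\langle\Theta\rangle)}g\fg_{\alpha},
\end{equation}
because $\ad(\rmh(u))$ acts on $g\fg_{\alpha}$ as the scalar $\alpha(H_{\phi})$.

If $v\in\EC^{\mp}(u,x)$, then $v=(P^{\mp}_uY_v)(x)$ and $|Y_v|=\|v\|$. So \eqref{eq_derivative} and Proposition \ref{prop_estimate} give
\begin{equation*}
  \|(\rmd\varphi_{\pm t,u})_xv\|\leq|\psi_{\pm t,u}P^{\mp}_uY_v|\leq c^{-1}\rme^{-\mu t}\|v\|,\quad t\geq0.
\end{equation*}
With the upper signs, this is the first estimate in (H2). With the lower signs, applied to $(\rmd\varphi_{t,u})_xv^+\in\EC^+(\phi_t(u,x))$, it is the second.
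\end{proof}

We arrive at the theorem of Da Silva and Kawan.

\begin{theorem}\label{thm_main}
For a right-invariant system as above, $\Theta\subset\Sigma$ and $w\in\WC$, these conditions are equivalent:
\begin{enumerate}
\item[(i)] The center bundle $\EC^0$ over $\MC_{\Theta}(w)$ is zero.
\item[(ii)] $E_{\Theta,w}$ is uniformly hyperbolic.
\item[(iii)] $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop_splitting} and \eqref{eq_type}, (i) holds if and only if $\langle\Theta(\phi)\rangle$ misses $w(\Pi^-\backslash\langle\Theta\rangle)$. Both $\langle\Theta(\phi)\rangle$ and $\langle\Theta\rangle$ are symmetric under $\alpha\mapsto-\alpha$, so this is the same as missing $w(\Pi\backslash\langle\Theta\rangle)$, which is (iii). Proposition \ref{prop_splitting} also shows that (i) implies (ii).

Assume (ii) and take the control $u\equiv0$, for which $\psi_{t,u}=\rme^{tX}$ with $X=f_0(1)\in\fg$. Let $F=\{x:(u,x)\in\MC_{\Theta}(w)\}$, a nonempty set. For $x\in F$, the vectors $(\rmd\varphi_{t,u})_xX(x)=X(\rme^{tX}x)$ have norm at most $|X|$ for all $t\in\R$, so $X(x)=0$ by Lemma \ref{lem_unbounded}. Thus $\varphi_{t,u}$ fixes $F$ pointwise. Now let $x\in F$ and $Z\in\fn^0_u$. Since $\rme^{sZ}$ fixes $\rmh(u)$, the curve $s\mapsto\rme^{sZ}x$ lies in $F$ by \eqref{eq_morse}. Its velocity $Z(x)$ is therefore fixed by every $(\rmd\varphi_{t,u})_x$, and Lemma \ref{lem_unbounded} gives $Z(x)=0$. So $\EC^0(u,x)=0$, and (i) follows because the dimension is constant.
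\end{proof}

\begin{remark}
In the arXiv version of \cite{DK1}, the proofs of Propositions 4.7 and 5.4 discard a unipotent Iwasawa factor on the grounds that it centralizes $\fn^-_{H_{\phi}}$. In general it only normalizes this space. For $H_{\phi}=\operatorname{diag}(1,1,-2)\in\mathfrak{sl}(3,\R)$, the matrix units $E_{12}\in\fn^0_{H_{\phi}}$ and $E_{31}\in\fn^-_{H_{\phi}}$ have the bracket $-E_{32}$. The issue does not arise above, since we use no Iwasawa decomposition.
\end{remark}

The only special feature of the shift used in the proof was its fixed point $u\equiv0$. We close by showing that this can be replaced by the classical fact that rational curves of bounded degree in a bounded region have bounded length.

\begin{proposition}
Let $\psi$ be a continuous $G$-valued cocycle over a chain transitive continuous flow on a compact metric space. Then Proposition \ref{prop_splitting} and Theorem \ref{thm_main} remain valid, if (ii) is read as the existence of a continuous splitting $E^-\oplus E^+$ over $\MC_{\Theta}(w)$ with (H1) and (H2).
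\end{proposition}

\begin{proof}
Only the implication from (ii) to (i) needs a new argument. Suppose that (ii) holds and $\EC^0(u,x)\neq0$. Then some summand $g\fg_{\alpha}$ in \eqref{eq_complement} has $\alpha(H_{\phi})=0$. Choose $Z\neq0$ in it. The curve $\gamma(s)=\rme^{sZ}x$, $0\leq s\leq1$, lies in the fiber of $\MC_{\Theta}(w)$ over $u$, and its velocity $(\rmd\rme^{sZ})_xZ(x)$ never vanishes. Let $\ell(t)$ be the length of $\varphi_{t,u}\circ\gamma$. By Lemma \ref{lem_unbounded} and Fatou's lemma, $\ell(t)+\ell(-t)\rightarrow\infty$ as $t\rightarrow\infty$.

On the other hand, $\ad(Z)$ is nilpotent. So, in orthonormal coordinates on $\fg$, the subspace $\psi_{t,u}\rme^{sZ}x$ has a basis given by the columns of a matrix $B(s)$ of polynomials of degree less than $d=\dim\fg$. The entries of the orthogonal projection $B(B^{\top}B)^{-1}B^{\top}$ onto this subspace lie in $[-1,1]$ and are quotients of polynomials of degree at most $2d^2$. Each entry is constant or takes every value at most $2d^2$ times, so its total variation is at most $4d^2$, independently of $t$. Assigning to a subspace its orthogonal projection embeds the compact manifold $\F_{\Theta}$ smoothly in a space of matrices. Hence $\ell$ is bounded, a contradiction.
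\end{proof}

\end{document}
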